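# Exploitation of Unknown and Time-Varying Heterogeneity in Distributed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted consensus filters take the value of each agent's information as given. We study a network that must learn these values while they drift, without ground truth or a model of the sensed quantity. Each agent weights itself by the inverse of its corrected mean-square disagreement with the network average, which closes a nonlinear loop. We assume independent zero-mean noises with bounded densities and exponential tails, slowly drifting variances, roles that change only between frames of samples, and exact averaging at each sample. We prove that the loop is mean-square stable, uniformly in the number of agents and the spread of their variances, provided that two agents stay active from each frame to the next. If no agent holds more than one sixth of the information and turnover is small, its error is ultimately within a factor $1+O(\rho^{2/3})$ of that of the best weighted average, where $\rho$ is the drift rate. For Gaussian noise, in the limit of slow drift and small individual shares, we also determine the exact price of not knowing the weights. The minimax time-averaged relative excess error over all causal estimators is $(48\rho^2/\pi^2)^{1/3}$, with $\rho$ the root-mean-square rate, and a predictive version of the loop attains it.

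## I. Introduction

Dynamic consensus algorithms let a network track an average of time-varying measurements [1]. In the active-passive framework, only some agents take measurements [2]. Peterson, Yucelen, Chowdhary, and Kannan [3] attached a time-varying *value of information* to each measurement, so that accurate sensors count for more. Later work allowed abrupt changes of roles and weights [4]. These results concern computing a weighted average once its weights are known, an assumption made explicit in Remark 3 of [3].

When the sensed quantity is arbitrary, an agent cannot separate signal from noise in its own record. Its natural reference is the network average, but that average depends on the weights being learned. A heavily weighted agent agrees with the average and can thereby earn still more weight. The questions are whether this loop can be made stable, and how much of the benefit of heterogeneity it can recover while the true values keep changing.

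Weighting by residuals is an old idea. It appears in clock ensembles [5] and reputation systems [6], and the correction for self-influence used below is a truncated form of the one of Horn, Horn, and Duncan [7]. The guarantees known to us concern variances that do not change. They cover estimated weights for a common mean [8], likelihood iterations on a fixed data set [9], and self-tuning fusion with a stationary signal model [10]. The closest results that are uniform in the variances are batch results for Gaussian sources. An oracle deprived of its best source can be matched up to a constant with order $\log n$ measurements from each of $n$ sources [11], and up to logarithmic factors with two [12]. The case of one measurement is treated in [12], [13].

In this paper, we analyze the closed loop with drifting variances and possibly asymmetric noise. Under Assumptions 1–3 and exact averaging, we prove the following.

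1. For long enough frames and slow enough drift, the loop is mean-square stable, with constants independent of the number of agents and their heterogeneity (Theorem 1).
2. If every agent holds at most one sixth of the information and turnover is small, the loop approaches the performance of the oracle that knows all the variances (Theorem 2).
3. For Gaussian noise, slow drift with a bounded ratio of peak to root-mean-square rate, and small shares and turnover, the relative excess error can be brought down to $(48\rho^2/\pi^2)^{1/3}$ to leading order (Theorem 3). No causal estimator, centralized or not, has a smaller constant once the permitted ratio is large (Theorem 4).

The main tool is an identity showing that the *inefficiency* of the current weights is a Lyapunov function for the reweighting. The exponent $2/3$ is the familiar one for tracking a function of bounded rate. The sharp constant draws on Pinsker's least favorable priors [14], their use for second-order efficiency [15], and minimax prediction theory [16]. To our knowledge, the closed-loop guarantees and the exact price are new.

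## II. Mathematical Preliminaries

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a probability vector $p$, let $|g|_p^2=\sum_ip_ig_i^2$. If $p$ is deterministic and $q\ge2$, Minkowski's inequality gives $\||X|_p\|_q^2\le\sum_ip_i\|X_i\|_q^2$. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_jX_j\Big\|_q\le C_q\Big(\sum_j\|X_j\|_q^2\Big)^{1/2}.\tag{1}$$

A random variable is *$K$-regular* if it has mean zero, variance one, and density at most $Ke^{-|z|/K}$. Unless stated otherwise, constants $C$ depend only on $K$.

**Lemma 1** ([17]). If $z_1,\dots,z_n$ are independent with densities at most $K$ and $\sum c_j^2=1$, then $\sum c_jz_j$ has density at most $\sqrt2K$.

**Lemma 2.** Let $X_1,\dots,X_b$ be independent, each a linear combination of independent $K$-regular variables with a unit coefficient vector. If $b\ge129$, then $R=b^{-1}\sum X_t^2$ satisfies

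$$\|R-1\|_{32}+\|R^{-1}-1\|_{32}\le Cb^{-1/2}.$$

*Proof.* Two applications of (1) give $\|R-1\|_{64}\le Cb^{-1/2}$. Form $\lfloor b/129\rfloor$ disjoint groups of 129 indices, and let $R_j$ be the mean of $X_t^2$ over group $j$. By Lemma 1 and the local integrability of $|x|^{-128}$ in $\mathbb R^{129}$, we have $\|R_j^{-1}\|_{64}\le C$. Since $R$ is at least half the mean of the $R_j$, convexity gives $\|R^{-1}\|_{64}\le C$. Now apply the Cauchy–Schwarz inequality to $(R-1)/R$. ∎

**Lemma 3.** For every $\varepsilon>0$ there is a real polynomial $Q$ with $Q(0)=1$ such that, writing

$$(1-z)Q(z)=1-\sum_{j=1}^Jh_jz^j,\qquad H=\max_{|z|=1}|Q(z)|,$$

we have $\sum h_j=1$ and $(1+H)\sum h_j^2\le(1+\varepsilon)\,4/(3\pi)$.

*Proof.* For small $\Omega>0$, let $F(\omega)=1/\max\{\Omega,|1-e^{i\omega}|\}$. Approximate $F^2$ uniformly by a positive even trigonometric polynomial. By the Fejér–Riesz theorem, the latter is the squared modulus of a real polynomial with no zeros in the closed unit disk. Normalize this polynomial so that $Q(0)=1$. By Jensen's formula, $|Q(e^{i\omega})|$ can thus be made uniformly as close as desired to $cF(\omega)$, where

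$$\log c=-\frac1{2\pi}\int_{-\pi}^{\pi}\log F\,d\omega=\frac1{2\pi}\int_{-\pi}^{\pi}\log_+\frac{\Omega}{|1-e^{i\omega}|}\,d\omega=\frac\Omega\pi+o(\Omega).$$

Here we used $\int\log|1-e^{i\omega}|\,d\omega=0$. For a sufficiently close approximation, Parseval's identity gives

$$1+\sum h_j^2=c^2\Big(1-\frac{2\Omega}{3\pi}\Big)+o(\Omega)=1+\frac{4\Omega}{3\pi}+o(\Omega),$$

while $H=(1+o(1))/\Omega$. Let $\Omega\to0$. Setting $z=1$ gives $\sum h_j=1$. ∎

## III. Overview of Active-Passive Weighted Averaging

Consider $n$ agents on a connected, undirected graph. They sense a scalar $\theta(t)$, $t=0,1,\dots$, which is an arbitrary sequence.

**Definition 1.** Agent $i$ is *active* at time $t$ if it measures

$$y_i(t)=\theta(t)+\sigma_i(t)z_i(t),$$

where $\sigma_i(t)>0$ and the $z_i(t)$ are independent with mean zero and variance one. Otherwise it is *passive*.

**Definition 2.** The *value of information* of agent $i$ is $w_i(t)=\sigma_i^{-2}(t)$ when it is active and zero otherwise. The total is $W(t)=\sum_iw_i(t)$, and the agent's *share* is $p_i(t)=w_i(t)/W(t)$.

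The *oracle* estimate $\sum_ip_iy_i$ has variance $1/W$. Any other weighted average $\sum_ia_iy_i$ has variance $V=\sum_ia_i^2\sigma_i^2\ge1/W$. We put

$$U=WV,\qquad \iota=1-1/U,$$

and call $\iota$ its *inefficiency*. If $a_i$ is proportional to $w_iG_i$, then

$$\iota=1-\frac{(\sum p_iG_i)^2}{\sum p_iG_i^2}=\min_{s\in\mathbb R}|1-sG|_p^2\le|1-G|_p^2.\tag{2}$$

**Remark 1.** We assume that at each sample the agents obtain the weighted average exactly, together with the sum of the weights in use. Two scalar sums along a spanning tree achieve this in at most twice the diameter many communication rounds. With frozen inputs and no leakage, the filter of [3] converges to the same average. Our subject is the choice of weights.

## IV. Exploitation of Unknown Heterogeneity

### A. Problem Setup

Divide time into frames $I_k=\{kb,\dots,kb+b-1\}$. Roles and variances are deterministic. Each agent knows its own role, and no agent knows any variance.

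**Assumption 1.** The $z_i(t)$ are $K$-regular. Their laws may depend on $i$ and $t$.

**Assumption 2.** The active set is a fixed set $A_k$ during frame $k$, and $B_k=A_{k-1}\cap A_k$ has at least two elements for every $k\ge1$.

**Assumption 3.** Let $\lambda_i(t)=\log\sigma_i^2(t)$. Let $d_i(t)=\lambda_i(t)-\lambda_i(t-1)$ if agent $i$ is active at both times, and $d_i(t)=0$ otherwise. Then $|d_i(t)|\le\bar\rho$, the *peak rate*.

No upper or lower bound is imposed on the variances.

During frame $k$, agent $i$ uses a weight $\hat w_{ik}$, and the network computes

$$x(t)=\sum_ia_{ik}y_i(t),\qquad a_{ik}=\frac{\hat w_{ik}}{\sum_j\hat w_{jk}}.\tag{3}$$

Initially $\hat w_{i0}=1$ on $A_0$ and zero elsewhere. At the end of the frame, each $i\in A_k$ forms

$$S_{ik}=\frac{1}{b\,\varphi(a_{ik})}\sum_{t\in I_k}\big(y_i(t)-x(t)\big)^2,\qquad\varphi(a)=\min\{1-a,\,2(1-a)^2\}.\tag{4}$$

Agents outside $B_{k+1}$ take $\hat w_{i,k+1}=0$. Those in $B_{k+1}$ follow one of two rules.

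- **Basic rule.** Take $\hat w_{i,k+1}=1/S_{ik}$.
- **Predictive rule**, with taps $h_1,\dots,h_J$. Let $1/\hat w_{i,k+1}$ be the point of $[0.98S_{ik},1.02S_{ik}]$ nearest to $\sum_{j=k+1-J}^kh_{k+1-j}S_{ij}$. An agent lacking one of these $J$ statistics uses the basic rule.

Almost surely all $S_{ik}>0$ and all $a_{ik}<1$, so the algorithm is well defined.

A subscript $k$ on $\sigma_i,w_i,p_i,W,V,U,\iota$ denotes the value at time $kb$. In particular, $U_0$ is at most the ratio of the largest to the smallest initial variance. Let $\mathcal F_k$ be generated by the noise before frame $k$. The weights in (3) are $\mathcal F_k$-measurable, so the error $e(t)=x(t)-\theta(t)$ satisfies $W(t)\,\mathbb Ee(t)^2=\mathbb EU(t)$. Finally, put

$$\tau=b^{-1/2}+\bar\rho b.$$

### B. Stability and Performance Guarantees

We first study one update with frozen variances and with (4) replaced by its mean. Fix variances on a finite set $A$ and a probability vector $a$ on $A$ with all $a_i<1$. Define

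$$\mu_i=\frac{(1-2a_i)\sigma_i^2+V}{\varphi(a_i)},\qquad g_i=\frac{\sigma_i^2}{\mu_i}.\tag{5}$$

The numerator of $\mu_i$ equals $(1-a_i)^2\sigma_i^2+\sum_{j\ne i}a_j^2\sigma_j^2$, the variance of $y_i-x$. Hence

$$0<g_i\le\min\{2,\,1/(1-a_i)\}.\tag{6}$$

**Lemma 4.** Let $B\subseteq A$ have at least two elements, and let $W^-=\sum_Bw_i-\max_Bw_i$. The average over $B$ with weights $1/\mu_i$ has variance

$$V'\le\max\{3V/4,\;84/W^-\}.$$

*Proof.* Order $B$ so that $\sigma_1\le\sigma_2\le\cdots$. Put $X=1/\mu_1+1/\mu_2$ and $Y=\sum_{i\ge3}1/\mu_i$. We have $1/\mu_i\ge\varphi(a_i)/(\sigma_i^2+V)$ and $\varphi(a)\ge7/8-a$. Therefore $X\ge\frac34(\sigma_2^2+V)^{-1}$. By (6),

$$V'\le\sigma_2^2+\frac{2Y}{(X+Y)^2}\le\sigma_2^2+\frac1{2X}\le\frac53\sigma_2^2+\frac23V.$$

This is at most $3V/4$ when $V\ge20\sigma_2^2$.

Suppose that $V<20\sigma_2^2$. All indices but at most one have $\varphi(a_i)\ge1/2$, so

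$$X+Y\ge\sum_{i\ge2}\frac1{2(\sigma_i^2+V)}\ge\frac{W^-}{42}.$$

By (6) again, $V'\le2/(X+Y)\le84/W^-$. ∎

The next lemma, together with (2), shows that the update reduces the inefficiency.

**Lemma 5.** If all $p_i\le1/6$, then

$$|1-g|_p^2\le\Big(1-\frac1{54U}\Big)\iota.$$

*Proof.* Let $u_i=1-a_i/(p_iU)$. Since $U=\sum a_i^2/p_i$,

$$|u|_p^2=\iota.\tag{7}$$

For $a_i\le1/2$, we have $g_i=(1-a_i)/(1-2a_i+p_iU)$, which gives the identity

$$1-g_i=f_iu_i,\qquad f_i=\frac{p_iU}{1-2a_i+p_iU}\in(0,1].\tag{8}$$

Suppose first that all $a_i\le1/2$, and let $N=\{i:a_i\le1/3\}$. For $i\in N$,

$$1-f_i^2\ge1-f_i\ge\frac2{2+U}\ge\frac2{3U}.$$

If $N=A$, then $\sum_Np_iu_i^2=\iota$. Otherwise,

$$\sum_Np_iu_i\ge\sum_N(p_i-a_i)=\sum_{A\setminus N}(a_i-p_i)\ge\frac16,$$

so $\sum_Np_iu_i^2\ge1/36\ge\iota/36$. In both cases, (7) and (8) give $\iota-|1-g|_p^2\ge\iota/(54U)$.

Suppose next that $a_1>1/2$. By the Cauchy–Schwarz inequality,

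$$U\ge\frac{a_1^2}{p_1}+\frac{(1-a_1)^2}{1-p_1}=1+\frac{(a_1-p_1)^2}{p_1(1-p_1)}\ge\frac95.$$

At most two indices have $a_i>1/4$. The others hold a share of at least $2/3$ and satisfy $\gamma\le g_i\le4/3$, where $\gamma=9/(9+2U)$. The quantity $U\gamma(2-\gamma)$ increases with $U$ and equals $81/49$ at $U=9/5$. Thus these indices satisfy

$$Ug_i(2-g_i)\ge\min\{8U/9,\;U\gamma(2-\gamma)\}\ge8/5.$$

Every index has $g_i(2-g_i)\ge0$ by (6). Hence $1-|1-g|_p^2\ge16/(15U)$, that is, $|1-g|_p^2\le\iota-1/(15U)$. ∎

We now return to the stochastic loop. Let $W_k^-=\sum_{B_k}w_{ik}-\max_{B_k}w_{ik}$.

**Theorem 1.** Under Assumptions 1–3, there is $\tau_0(K)>0$ such that, if $\tau\le\tau_0$, either rule satisfies, for all $k$ and $t\in I_k$,

$$\mathbb Ee(t)^2\le2\,(0.9)^kV_0+200\sum_{j=1}^k\frac{(0.9)^{k-j}}{W_j^-}.$$

*Proof.* Define $\mu_{ik}$ and $g_{ik}$ by (5) at time $kb$, and put $R_{ik}=S_{ik}/\mu_{ik}$. Given $\mathcal F_k$, the residuals $y_i(t)-x(t)$, $t\in I_k$, are independent linear combinations of the noises. Their variances are within a factor $e^{\bar\rho b}$ of $\varphi(a_{ik})\mu_{ik}$. Lemma 2 therefore gives, conditionally on $\mathcal F_k$,

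$$\|R_{ik}-1\|_{32}+\|R_{ik}^{-1}-1\|_{32}\le C\tau.\tag{9}$$

Let $\alpha_i\propto\sigma_{ik}^2/\mu_{ik}^2$ and $\beta_i\propto1/\mu_{ik}$ be probability vectors on $B_{k+1}$. Both are $\mathcal F_k$-measurable. Set

$$\Gamma_k=e^{2\bar\rho b}\Big(\sum\alpha_iR_{ik}^{-2}\Big)\Big(\sum\beta_iR_{ik}\Big)^2.$$

By (9) and the Minkowski and Hölder inequalities, $\|\Gamma_k-1\|_8\le C\tau$ conditionally on $\mathcal F_k$. This step uses no independence between the statistics of different agents.

The new weights equal $1/(\mu_{ik}R_{ik})$ up to factors in $[1/1.02,1/0.98]$, which multiply the variance by at most $1.09$. Also $\sum\beta_iR_{ik}^{-1}\ge(\sum\beta_iR_{ik})^{-1}$. Apply Lemma 4 with $B=B_{k+1}$, and allow one factor $e^{\bar\rho b}$ each for the drift of the variances and of $W^-$. We obtain

$$V_{k+1}\le\Gamma_k\max\{0.82V_k,\;92/W_{k+1}^-\}.\tag{10}$$

For small $\tau_0$, this gives $\mathbb EV_{k+1}\le0.9\,\mathbb EV_k+100/W_{k+1}^-$. Iterate, and use $V(t)\le2V_k$. ∎

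For near-optimal performance, we need one more condition.

**Assumption 4** $(\eta,\zeta)$. All shares are at most $\eta$. For each $k\ge1$, the agents outside $B_k$ hold a total share of at most $\zeta$ at each of the times $(k-1)b$ and $kb$.

Put $\delta=\tau+\sqrt\zeta$. When $\delta$ is small, $W$ changes by a factor $1+O(\delta)$ over two consecutive frames. So does the share of every agent that stays active.

**Theorem 2.** Let Assumptions 1–4 hold with $\eta=1/6$. There is $\delta_0(K)>0$ such that, if $\delta\le\delta_0$, the basic rule satisfies

$$W(t)\,\mathbb Ee(t)^2\le1+C\Big(\frac1b+\bar\rho^2b^2+\zeta\Big)\qquad\text{for all }t\ge Cb\log(bU_0).$$

*Proof.* We have $W_{k+1}^-\ge(5/6-\zeta)W_{k+1}$, so (10) gives $U_{k+1}\le\Gamma_k\max\{0.85U_k,120\}$. With $D_k=(U_k-120)_+$, it follows that

$$D_{k+1}\le0.85\,\Gamma_kD_k+120|\Gamma_k-1|.$$

Conditioning on $\mathcal F_k$ and iterating, we obtain, for either rule,

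$$\|D_k\|_8\le(0.9)^kU_0+C\delta.\tag{11}$$

For $t\in I_{k+1}$ and $i\in A_{k+1}$, let $G_i(t)=\hat w_{i,k+1}\sigma_i^2(t)$. Newly active agents have $G_i=0$ and a total share of at most $2\zeta$. For $i\in B_{k+1}$,

$$G_i(t)=g_{ik}R_{ik}^{-1}\,\sigma_i^2(t)/\sigma_{ik}^2,$$

so $\|G_i(t)-g_{ik}\|_8\le C\delta$ by (6) and (9). Since $|1-g_{ik}|\le1$, inequality (2) gives

$$\big\|\sqrt{\iota(t)}\big\|_8\le\big\||1-g_k|_{p_k}\big\|_8+C\delta.$$

Let $\vartheta=(1-1/(54\cdot121))^{1/2}<1$. Then $|1-g_k|_{p_k}\le\vartheta\sqrt{\iota_k}+D_k$. Indeed, Lemma 5 applies if $D_k\le1$, and the left side is always at most one. Writing $r_k=\|\sqrt{\iota_k}\|_8$, we get

$$\big\|\sqrt{\iota(t)}\big\|_8\le\vartheta r_k+(0.9)^kU_0+C\delta.$$

At $t=(k+1)b$, this is a contracting recursion for $r_k$. Since $\delta\ge b^{-1/2}$, after $C\log(bU_0)$ frames we have $\|\sqrt{\iota(t)}\|_8\le C\delta$. By (11), we also have $\|U(t)\|_2\le C$. Therefore

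$$\mathbb EU(t)-1=\mathbb E[U(t)\iota(t)]\le C\delta^2.\qquad∎$$

To identify the sharp constant, we measure drift and error on average. The *rms rate* is at most $\rho$ on the horizon $T$ if

$$\frac1T\sum_{t=1}^{T-1}\sum_ip_i(t)\,d_i(t)^2\le\rho^2.\tag{12}$$

The *relative excess error* after a transient $t_0$ is

$$\mathcal J=\frac1T\sum_{t=t_0}^{T-1}\big(W(t)\,\mathbb Ee(t)^2-1\big).$$

**Theorem 3.** Fix $K$, $\nu>0$, $M\ge1$, and $\varepsilon>0$. There are taps $h$ and positive constants $\kappa,\eta,\rho_0,C$ with the following property. Let $0<\rho\le\rho_0$ and $b=\lceil\kappa\rho^{-2/3}\rceil$. Suppose that Assumptions 1–4 hold with $\bar\rho=M\rho$ and $\zeta=\eta\rho^{2/3}$, that (12) holds, and that $\operatorname{Var}(z_i(t)^2)\le\nu$. Then, for $t_0\ge Cb\log(bU_0)$, the predictive rule satisfies

$$\mathcal J\le(1+\varepsilon)\Big(\frac{12\nu^2\rho^2}{\pi^2}\Big)^{1/3}.$$

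*Proof.* Take $h$ and $H$ from Lemma 3, and let $\kappa^3=\nu\sum h_j^2/(2(1+H)^2)$. In this proof, constants may depend on $K,\nu,M,\varepsilon$, but not on $\eta$, $\rho$, or the network. We take $\eta$ and $\rho$ small. Then $\delta$ is of order $\rho^{1/3}$ and $\sqrt\zeta\le C\sqrt\eta\,\delta$.

Let $t\in I_{k+1}$, and let $j$ range over the frames $k+1-J,\dots,k$. By (11), after the transient we have $\|D_j\|_8\le C\delta$ for all these frames. Call an agent *seasoned* if it is active in all of them and in frame $k+1$. The other agents hold a share of at most $C\zeta$. Define $G_i(t)$ as in the previous proof. For every $i\in B_{k+1}$, the projection in the predictive rule and (6) ensure that

$$0\le G_i(t)\le3/R_{ik}.\tag{13}$$

*Step 1: Comparison with ground truth.* Let

$$S_{ij}^\circ=\frac1b\sum_{s\in I_j}\sigma_i^2(s)z_i(s)^2,\qquad Z_{ij}=\frac{S_{ij}-S_{ij}^\circ}{\sigma_{ij}^2}.$$

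On the $\mathcal F_j$-measurable event $\{D_j\le1\}$, we have $V_j/\sigma_{ij}^2=p_{ij}U_j\le121\eta$ and $a_{ij}\le11\sqrt\eta\le1/2$. With $v_i=\sigma_iz_i$, the variable $Z_{ij}$ is then the average over $s\in I_j$ of

$$\frac{a_{ij}v_i(s)^2-2v_i(s)e(s)+e(s)^2}{(1-a_{ij})\sigma_{ij}^2}.$$

Given $\mathcal F_j$, these terms are independent and have $L^8$ norm at most $C\sqrt\eta$, by (1). Their means are

$$\frac{V(s)-a_{ij}\sigma_i^2(s)}{(1-a_{ij})\sigma_{ij}^2}=\frac{p_{ij}U_j-a_{ij}}{1-a_{ij}}+O(\sqrt\eta\,\delta).$$

By (7), the leading term has $|\cdot|_{p_j}$ norm at most $2\eta U_j\sqrt{\iota_j}$. Applying (1) to the centered terms gives

$$\big\||Z_j|_{p_j}\mathbf 1_{\{D_j\le1\}}\big\|_8\le C\sqrt\eta\,\delta+C\eta r_j.\tag{14}$$

*Step 2: Closing the loop.* For a seasoned agent, define

$$P_i(t)=\sum_jh_{k+1-j}S_{ij}^\circ/\sigma_i^2(t).$$

We have $\|S_{ij}^\circ/\sigma_i^2(t)-1\|_{16}\le C\delta$, and hence $\|P_i(t)-1\|_{16}\le C\delta$. Let $\mathcal E_i$ be the event that $R_{ik}\ge1/2$ and that, for every $j$, both $D_j\le1$ and $|S_{ij}^\circ/\sigma_i^2(t)-1|\le\sqrt\delta$. Markov's inequality gives $\mathbb P(\mathcal E_i^c)\le C\delta^8$. On $\mathcal E_i$,

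$$|1-G_i(t)|\le(1+C\sqrt\delta)\,|P_i(t)-1|+C\sum_j|Z_{ij}|.\tag{15}$$

Indeed, if $\sum_j|Z_{ij}|$ is below a small constant, the projection is inactive and $1/G_i=P_i+O(\sum_j|Z_{ij}|)$. Otherwise (15) follows from $G_i\le6$.

By (13), we always have $|1-G_i|\le4+3|R_{ik}^{-1}-1|$. Thus $|1-G_i|\mathbf 1_{\mathcal E_i^c}$ has $L^8$ norm at most $C\delta$ and $L^2$ norm at most $C\delta^3$. Unseasoned agents contribute at most $C\sqrt\zeta$ to either norm of $|1-G|_{p(t)}$.

Combining (2), (14), and (15) in $L^8$ gives

$$\big\|\sqrt{\iota(t)}\big\|_8\le C\delta+C\eta\max_jr_j.$$

Take $C\eta\le1/2$. Since $r_j\le1$, after $C\log b$ further frames the left side is at most $C\delta$. Combining the same inequalities in $L^2$ now gives

$$\mathbb E\iota(t)\le\sum_{i\text{ seasoned}}p_i(t)\,\mathbb E(P_i(t)-1)^2+C(\sqrt\eta+\sqrt\delta)\delta^2.\tag{16}$$

Moreover, $U-1=\iota+U\iota^2$, and $\mathbb E[U\iota^2]\le\|U\|_2\|\sqrt\iota\|_8^4\le C\delta^4$. So (16) also bounds $\mathbb EU(t)-1$.

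*Step 3: Noise and lag.* Independence gives

$$\operatorname{Var}P_i(t)\le(1+C\delta)\frac\nu b\sum_{l=1}^Jh_l^2.$$

For a sequence $\lambda$ with increments $d$ and frame averages $\bar\lambda_j$, define

$$(\mathcal Td)(t)=\lambda(t)-\sum_jh_{k+1-j}\bar\lambda_j,\qquad t\in I_{k+1}.$$

Since the taps sum to one, $\mathcal T$ is a causal linear operator on $d$. Each row has at most $(J+1)b$ nonzero entries, all bounded by $C$. For seasoned agents, expanding the exponential gives

$$\mathbb EP_i(t)-1=-(\mathcal Td_i)(t)+O(\delta^2).$$

Write $Q(z)=\sum_lq_lz^l$. Then

$$(\mathcal Td)(t)=\big(\lambda(t)-\bar\lambda_{k+1}\big)+\sum_lq_l\big(\bar\lambda_{k+1-l}-\bar\lambda_{k-l}\big).$$

The first term is bounded by $\sum_{s\in I_{k+1}}|d(s)|$, so it has operator norm at most $b$ on $\ell^2$. The second is a moving sum of length $b$, followed by frame averaging and then convolution with $q$ across frames. Its norm is at most $bH$. Hence $\|\mathcal T\|\le b(1+H)$.

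The share of a seasoned agent varies by a factor $1+O(\delta)$ over the window. Therefore

$$\big|\sqrt{p_i(t)}\,(\mathcal Td_i)(t)-\mathcal T(\sqrt{p_i}\,d_i)(t)\big|\le C\delta^2\sqrt{p_i(t)}.$$

Sum (16) over $t$ and use (12). This gives

$$\mathcal J\le\frac\nu b\sum h_l^2+b^2(1+H)^2\rho^2+C(\sqrt\eta+\sqrt\delta)\delta^2.$$

By the choice of $\kappa$, the first two terms add up, as $\rho\to0$, to

$$(1+o(1))\Big(\frac{27\nu^2\rho^2}4\Big)^{1/3}\Big((1+H)\sum h_l^2\Big)^{2/3}.$$

By Lemma 3, this is at most $(1+o(1))(1+\varepsilon)^{2/3}(12\nu^2\rho^2/\pi^2)^{1/3}$. Choose $\eta$ and then $\rho_0$ small enough to absorb the remainder. ∎

### C. A Matching Limit for All Estimators

A *causal estimator* computes $x(t)$ as any function of all measurements in the network up to time $t$. For Gaussian noise $\nu=2$, and the constant of Theorem 3 cannot be improved.

**Theorem 4.** For every $\varepsilon\in(0,1)$ there are $M,\rho_0,C>0$ with the following property. Let $n\ge2$ agents be always active, with Gaussian noise. Let $0<\rho\le\rho_0$ and $T\ge C(t_0+\rho^{-2/3})$. For every causal estimator, there are a sequence $\theta$ and variances in $[0.96,1.04]$, with peak rate at most $M\rho$ and rms rate at most $\rho$, such that

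$$\mathcal J\ge(1-\varepsilon)\Big(1-\frac1n\Big)^2\Big(\frac{48\rho^2}{\pi^2}\Big)^{1/3}.$$

*Proof.* It suffices to prove the bound with $1-O(\varepsilon)$ in place of $1-\varepsilon$, on average over a prior supported on admissible instances.

*Step 1: The prior.* For $\xi\in\mathbb R^m$, let

$$E(\xi)=\frac3{2m}\sum_{j=1}^m\Big(1-\frac{j^2}{m^2}\Big)\xi_j^2.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one below $1+\varepsilon/2$ and to zero above $1+\varepsilon$. Put $\psi(\xi)=\chi(E(\xi))\chi(|\xi|^2/m)$, and let $\Pi$ have density proportional to $\psi^2e^{-|\xi|^2/2}$.

Under the standard Gaussian law, $E(\xi)$ and $|\xi|^2/m$ have means at most one and variances $O(1/m)$. So the Gaussian mean of $\psi^2$ tends to one as $m\to\infty$. Also $\sup|\nabla\psi|=O_\varepsilon(m^{-1/2})$. The Fisher information of $\Pi$ in any unit direction is at most $(1+2\sup|\nabla\psi|)^2$ divided by that mean. Fix $m$ so large that this is at most $1+\varepsilon$, and that $\log(m^m/m!)\ge(1-\varepsilon)m$.

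Divide the horizon into segments of length

$$L=\Big\lceil(1+\varepsilon)\,m\Big(\frac{4\pi^2}{3\rho^2}\Big)^{1/3}\Big\rceil.$$

Independently for each agent and complete segment, draw $\xi_i\sim\Pi$. With $t$ measured from the start of the segment, set

$$\lambda_i(t)=c_t^{\mathrm T}\xi_i,\qquad(c_t)_j=\sqrt{2\Big(\frac{m^2}{j^2}-1\Big)}\,\sqrt{\frac2L}\,\sin\frac{\pi jt}L.$$

These paths vanish at both ends of the segment. On a final incomplete segment, set $\lambda_i=0$.

On the support of $\Pi$, we have $|\lambda_i|=O_\varepsilon(L^{-1/2})$ and $|d_i|=O_\varepsilon(L^{-3/2})=O_\varepsilon(\rho)$. Thus all variances are $1+o(1)$ as $\rho\to0$, uniformly in $n$. Orthogonality of the increments of the sine vectors gives

$$\sum_{t=1}^Ld_i(t)^2\le\frac{4\pi^2m^3}{3L^2}E(\xi_i)\le\frac{\rho^2L}{(1+\varepsilon)^2}.$$

Since $p_i=(1+o(1))/n$, every realization is admissible for small $\rho$.

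*Step 2: Reduction to estimating the oracle.* Let the $\theta(t)$ be independent $N(0,\Theta^2)$ variables, independent of everything else. Fix $t$, and write $v_i=y_i-\theta$ and $e^*=\sum_ip_i(t)v_i(t)$.

Given the variances and the measurements up to $t$, the variable $\theta(t)$ has variance $1/(W+\Theta^{-2})$. Its conditional mean differs from the oracle estimate by $O(1/\Theta)$ in $L^2$. The difference between $x(t)$ and the oracle estimate is $e(t)-e^*$. Conditionally on $\theta$ and the earlier segments, $e(t)$ is a function $f$ of the noises $v_i(s)$, $s\le t$, of the current segment. Consequently,

$$\mathbb E[We(t)^2]\ge1+\inf_f\mathbb E[W(f-e^*)^2]-o_{\Theta\to\infty}(1).\tag{17}$$

*Step 3: An information inequality.* We adapt the integration by parts behind the van Trees inequality [18]. Within a complete segment, define

$$N_t=\mathrm I+\frac12\sum_{s<t}c_sc_s^{\mathrm T},\qquad u=N_t^{-1}c_t,\qquad\Delta_t=c_t^{\mathrm T}N_t^{-1}c_t.$$

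Let $\partial_i$ denote differentiation in $\xi_i$ along $u$. Let $\Lambda_i$ be $\partial_i$ of the logarithm of the joint density of the parameters and the noises $v$ up to time $t$. Then

$$\Lambda_i=\Lambda_i^-+\tfrac12\Delta_t\big(z_i(t)^2-1\big),$$

where $\Lambda_i^-$ is the prior score plus $\frac12\sum_{s<t}(c_s^{\mathrm T}u)(z_i(s)^2-1)$. It is independent of $z_i(t)$ and satisfies

$$\mathbb E(\Lambda_i^-)^2\le(1+\varepsilon)u^{\mathrm T}N_tu=(1+\varepsilon)\Delta_t.$$

The variables $v_i(t)\Lambda_i$ are independent across agents, and they are centered by symmetry. Since $\Delta_t\le|c_t|^2=o(1)$,

$$\mathbb E\Big(\sum_iv_i(t)\Lambda_i\Big)^2\le(1+\varepsilon+o(1))\,n\Delta_t.$$

We may assume that $f$ is square integrable. At fixed $v$, we have $\partial_if=0$ and $\partial_ie^*=-\Delta_tp_i(v_i(t)-e^*)$. The prior is smooth and compactly supported, so integration by parts gives

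$$\mathbb E\Big[(f-e^*)\sum_iv_i(t)\Lambda_i\Big]=-\Delta_t\,\mathbb E\Big[\sum_ip_iv_i(t)^2-(e^*)^2\Big]=-\Delta_t(n-1)\,\mathbb E\frac1W.$$

Using the Cauchy–Schwarz inequality and $W=(1+o(1))n$, we conclude that

$$\mathbb E[W(f-e^*)^2]\ge(1-O(\varepsilon))(1-1/n)^2\Delta_t.\tag{18}$$

*Step 4: Summation.* We have $\det N_{t+1}=(1+\Delta_t/2)\det N_t$ and $N_L=\operatorname{diag}(m^2/j^2)$. Hence

$$\sum_{t=0}^{L-1}\Delta_t\ge2\log\det N_L=4\log\frac{m^m}{m!}\ge4(1-\varepsilon)m.$$

The interval $[t_0,T)$ contains at least $(T-t_0)/L-2\ge(1-\varepsilon)T/L$ complete segments. By (17), the remaining times contribute at least $-o(1)$ as $\Theta\to\infty$. For large $\Theta$, the prior average of $\mathcal J$ is therefore at least $(1-O(\varepsilon))(1-1/n)^2\,4m/L$. Finally,

$$4m/L=(1-O(\varepsilon))(48\rho^2/\pi^2)^{1/3}.\qquad∎$$

### D. Special Case Corollaries

We begin with constant values of information.

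**Corollary 1.** Let Assumption 1 hold, with constant roles and variances and at least two active agents. For $b\ge b_0(K)$, the basic rule satisfies

$$\limsup_{t\to\infty}\mathbb Ee(t)^2\le\frac{2000}{W-\max_iw_i}.$$

If all shares are at most $1/6$, the right side can be replaced by $(1+C/b)/W$.

*Proof.* Apply Theorems 1 and 2 with $\bar\rho=\zeta=0$. ∎

The next corollary gives the optimal order in the drift rate, including for small networks.

**Corollary 2.** Let $\bar\rho>0$ be sufficiently small and $b=\lceil\bar\rho^{-2/3}\rceil$. Let Assumptions 1–4 hold with $\eta=1/6$ and $\zeta\le\bar\rho^{2/3}$. After the transient of Theorem 2, the basic rule satisfies $W(t)\,\mathbb Ee(t)^2\le1+C\bar\rho^{2/3}$. For Gaussian noise and every $n\ge7$, no causal estimator guarantees an excess of smaller order.

*Proof.* Apply Theorem 2, and then Theorem 4 with $\varepsilon=1/2$ and $\rho=\bar\rho/M$. The instances of Theorem 4 have shares at most $1.1/n\le1/6$. ∎

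The final corollary gives the exact price of not knowing the weights. Consider Gaussian networks with any number of always active agents, shares at most $\eta$, peak rate at most $M\rho$, rms rate at most $\rho$, and $U_0\le T$. Take $t_0=\lceil\sqrt T\rceil$, and let

$$\mathcal J^*(\rho,\eta,M)=\limsup_{T\to\infty}\ \inf_{\text{causal estimators}}\ \sup_{\text{networks},\,\theta}\ \mathcal J.$$

**Corollary 3.** With the innermost limit taken as either an upper or a lower limit,

$$\lim_{M\to\infty}\ \lim_{\eta\to0}\ \lim_{\rho\to0}\ \rho^{-2/3}\mathcal J^*(\rho,\eta,M)=\Big(\frac{48}{\pi^2}\Big)^{1/3}\approx1.694.$$

*Proof.* For large $T$, the conditions on $t_0$ in Theorems 3 and 4 both hold. Theorem 3 with $\nu=2$ gives the upper bound for every $M$. Theorem 4 with large $n$ gives the lower bound for every $\eta$. The outer limits exist by monotonicity. ∎

## V. Illustrative Examples

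The first example shows why the correction $\varphi$ is needed. With two agents and $\varphi$ replaced by one, the residuals are $a_2(y_1-y_2)$ and $-a_1(y_1-y_2)$. The ratio $a_1/a_2$ is then squared in every frame, whatever the data. Any imbalance locks the network onto the favored agent, however noisy that agent is.

The same effect appears with more agents. Take six agents of equal variance, give the first weight $0.8$, and split the rest equally. Without the correction, iterating the mean update (5) moves that weight to $0.867$ and then $0.942$. With the correction, it moves to $0.353$ and then $0.219$, and Lemma 5 shows that it converges to $1/6$.

For the second example, start a large Gaussian network with equal variances. Let the log-variances of one half of the agents increase at rate $\rho$ and those of the other half decrease at rate $\rho$. Keeping the initially optimal weights gives $U(t)=\cosh^2(\rho t)$. For $\rho=10^{-3}$, this exceeds $100$ after 3000 samples. The leading term of the bound in Theorem 3 is instead an average excess of $1.7\%$, independent of the horizon.

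## VI. Conclusion

An active-passive network can learn drifting values of information from its own residuals. Under Assumptions 1–3, with long enough frames and slow enough drift, the resulting loop is mean-square stable uniformly in network size and heterogeneity. It is nearly as accurate as the oracle when shares are at most one sixth and turnover is small. In the Gaussian limit of Corollary 3, its predictive version attains the minimax excess error, including the constant.

The analysis assumes exact averaging, unbiased independent noises, role changes only between frames, and a frame length chosen from the drift rate. The threshold $1/6$ and the constants in Theorems 1 and 2 have not been optimized.
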